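\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\diam}{diam}

\title{A Short Existence Proof for No-collision Transportation Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transportation map has the \textit{no-collision} property if particles that move to their targets along straight lines, at constant speeds and over a common time interval, never meet on the way. Nurbekyan, Iannantuono, and Oberman obtained such maps by recursively halving two measures with parallel hyperplanes and matching the resulting cells. We give a short, self-contained proof of their main existence theorem. A homothety shows that each cut near an interior point of the support removes a fixed fraction of the side that it cuts. The coding of points by binary sequences then has an explicit left inverse, which yields the map, its measurability, and the push-forward identity together. We also show that the density bounds are not needed for the existence of the map, and that the separation of \textit{all} interior points can fail if the lower bound holds only almost everywhere with respect to the measure itself.
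\end{abstract}

\section{Introduction}

Let $\mu,\nu$ be Borel probability measures on $\R^d$. A Borel map $T$, defined $\mu$-a.e., is a transportation map from $\mu$ to $\nu$, written $T\sharp\mu=\nu$, if
\[
\mu(T^{-1}(B))=\nu(B)\quad\text{for all Borel sets }B.
\]
It has the \textit{no-collision} property if $(1-\lambda)\mathrm{Id}+\lambda T$ is injective for each $\lambda\in(0,1)$.

In \cite{NIO}, Nurbekyan, Iannantuono, and Oberman build such maps from median searches alone. They halve both measures by parallel hyperplanes, do the same to each pair of corresponding halves, and continue indefinitely. Every point receives a binary address that lists the sides on which it falls, and points with equal addresses are matched. Their main result, \cite[Theorem 3]{NIO}, says that this rule defines a transportation map when the measures have compact supports with negligible boundaries and densities bounded above and below. These maps have since been applied in manifold learning \cite{NN}, and matchings of the same kind are used to compute sparse transportation plans \cite{GBNC}.

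The proof in \cite{NIO} has two parts. The first shows, by contradiction, that interior points have distinct addresses. It passes to a limiting rectangle, sorts its sides into degenerate and nondegenerate ones, and estimates volumes in three cases. The second constructs the map. It uses estimates for a ternary encoding, a compactness argument, one exhaustion by cells to find the exceptional set, and another to prove measurability and the push-forward identity.

We know of no other proof in this generality. The closest arguments are those in \cite[Section 3]{ZWZ} and \cite[Sections 2.3 and 3.1]{WHZM}, which concern densities with $c\le f\le C$ on an entire box and directions that are used in turn. In that setting each cut reduces a side to at most $1-c/(2C)$ times its length, and every address can be decoded into a point. This estimate is unavailable for general supports, where a cell may be mostly empty.

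Our proof replaces the first part of \cite{NIO} by one inequality and the second part by one identity. The inequality, \eqref{eq:key}, restores the contraction estimate at each interior point of an arbitrary support: shrinking a cell toward that point by a fixed ratio moves it into the support. The identity, \eqref{eq:left}, says that decoding the address of a point returns that point. Since the addresses have the same law under $\mu$ and $\nu$, the remaining claims follow by composing maps. Matching measures through binary codes is the classical device behind the isomorphism theorem for measure spaces; see \cite[Section 17]{Kechris}. Here the inverse is explicit, so we use neither that theorem nor any result on Borel images, and we use no result from \cite{NIO}.

One hypothesis needs a comment. In \cite{NIO} the bounds $c\le f\le C$ are stated $\mu$-a.e., but the proof uses them Lebesgue-a.e.\ on $\supp(\mu)$ when it compares the volumes of the support in the two halves of a cell. We prove the theorem in this second sense, and we also settle the literal version. There, the separation of all interior points is false (Proposition \ref{prp:example}), while the other conclusions remain true, even with no density bounds (Proposition \ref{prp:ae}).

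Section \ref{sec:main} contains the complete proof of the existence result, Theorem \ref{thm:main}, followed by the no-collision property and a.e.\ continuity, Theorem \ref{thm:cty}. Section \ref{sec:further} discusses the density bounds. Its two propositions, which are not used in Section \ref{sec:main}, are proved in the Appendix.

\section{Existence of half-space-preserving transportation maps}\label{sec:main}

We begin by recalling the notions and the construction of \cite{NIO}.

\begin{definition}
A map $T:X\subset\R^d\to\R^d$ is \textit{half-space-preserving} if any two distinct points $x,x'\in X$ admit a vector $v$ for which $(x'-x)\cdot v$ and $(T(x')-T(x))\cdot v$ are nonnegative and not both zero.
\end{definition}

This is equivalent to the no-collision property \cite[Theorem 1]{NIO}. Indeed, put $a=x'-x$ and $b=T(x')-T(x)$. Given $v$, we have $((1-\lambda)a+\lambda b)\cdot v>0$ for $\lambda\in(0,1)$, so there is no collision. Conversely, if there is no collision, then $b$ is not a negative multiple of $a$, and we can take $v=a/|a|+b/|b|$, or $v=a$ if $b=0$.

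Fix a basis $\{e_i\}_{i=1}^d$ of $\R^d$, and attach a direction $v_w\in\{e_i\}_{i=1}^d$ to each finite binary word $w$. Throughout, $\mu$ and $\nu$ are probability measures such that
\begin{equation}\label{eq:H}
\mu(\{x\cdot e_i=h\})=\nu(\{x\cdot e_i=h\})=0\quad\text{for all }1\le i\le d,\ h\in\R.
\end{equation}
Starting with $A_\emptyset=\R^d$, define the \textit{cells} of $\mu$ by
\[
A_{w0}=A_w\cap\{x\cdot v_w\le h_w\},\qquad A_{w1}=A_w\cap\{x\cdot v_w>h_w\},
\]
where $h_w$ is any number with $\mu(A_{w0})=\mu(A_{w1})$. Such a number exists by \eqref{eq:H}. Define the cells $B_w$ of $\nu$ in the same way, with the same directions $v_w$. The cells indexed by words of length $n$ partition $\R^d$ into convex sets of mass $2^{-n}$. We write $A^n(x)$ and $B^n(x)$ for those that contain $x$. The hypothesis on the directions is that
\begin{equation}\label{eq:D}
\begin{gathered}
\text{for every $x$, each of the sequences $\{A^n(x)\}_n$ and $\{B^n(x)\}_n$}\\
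\text{is cut in every direction $e_i$ infinitely often.}
\end{gathered}
\end{equation}

The \textit{addresses} $s,r:\R^d\to\{0,1\}^{\mathbb N}$ are defined as follows: $s(x)$ begins with $w$ if $x\in A_w$, and $r(y)$ begins with $w$ if $y\in B_w$. These maps are Borel, and
\begin{equation}\label{eq:law}
s\sharp\mu=r\sharp\nu,
\end{equation}
because both sides give mass $2^{-n}$ to the set of sequences that begin with a given word of length $n$. In \cite{NIO} the cuts are listed one at a time, which does not affect the cells, and addresses are recorded as the numbers $\hat s=\sum_n3^{-n}s_n$ and $\hat r=\sum_n3^{-n}r_n$. Distinct binary sequences give distinct numbers, so $\hat s(x)=\hat r(y)$ means exactly that $s(x)=r(y)$.

All the geometry that we need is in the next lemma. We denote the Lebesgue measure of a set $P$ by $|P|$.

\begin{lemma}\label{lma:shrink}
Let $\mu=f\,dx$ have compact support, with $0<c\le f\le C$ Lebesgue-a.e.\ on $\supp(\mu)$, and let \eqref{eq:D} hold. Then $\diam A^n(x)\to0$ for every $x\in\inte(\supp(\mu))$.
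\end{lemma}

\begin{proof}
The change of variables $z\mapsto(z\cdot e_1,\dots,z\cdot e_d)$ multiplies densities by a constant, so we may assume that the basis is the standard one. Take a cube $Q=[-M,M]^d\supset\supp(\mu)$, and choose $\tau\in(0,1)$ so small that $x+\tau(Q-x)\subset\supp(\mu)$. The box $P_n=A^n(x)\cap Q$ is convex and contains $x$. Hence $x+\tau(P_n-x)\subset P_n\cap\supp(\mu)$, and
\begin{equation}\label{eq:key}
c\,\tau^d\,|P_n|\le\mu(P_n)=2\mu(P_n\setminus P_{n+1})\le2C\,|P_n\setminus P_{n+1}|.
\end{equation}
Passing from $P_n$ to $P_{n+1}$ changes only one side, and by \eqref{eq:key} that side loses at least the fraction $c\tau^d/(2C)$ of its length. Every side is cut infinitely often, so $\diam P_n\to0$. In particular, $P_n$ misses $\partial Q$ for large $n$, and then $A^n(x)=P_n$ by convexity.
\end{proof}

Next, we show that shrinking cells in the target are enough to produce the map.

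\begin{theorem}\label{thm:code}
Let $Y$ be a Borel set such that $\nu(Y)=1$ and $\diam B^n(y)\to0$ for all $y\in Y$. Then $X=s^{-1}(r(Y))$ is Borel and $\mu(X)=1$. For each $x\in X$, exactly one point $t(x)\in\R^d$ satisfies $r(t(x))=s(x)$. The map $t$ takes values in $Y$, is Borel, and satisfies $t\sharp\mu=\nu$.
\end{theorem}

\begin{proof}
Pick a point $p_w$ in each cell $B_w$. For $\omega\in\{0,1\}^{\mathbb N}$, put $\rho(\omega)=\lim_n p_{\omega_1\cdots\omega_n}$ if the limit exists, and $\rho(\omega)=0$ otherwise. Then $\rho$ is Borel. Since the cells around points of $Y$ shrink,
\begin{equation}\label{eq:left}
\rho(r(y))=y\quad\text{for all }y\in Y.
\end{equation}
It follows that
\[
r(Y)=\{\omega:\ \rho(\omega)\in Y,\ r(\rho(\omega))=\omega\},
\]
which is a Borel set. Thus $X$ is Borel, and \eqref{eq:law} gives $\mu(X)=\nu(r^{-1}(r(Y)))\ge\nu(Y)=1$.

If $x\in X$, then $s(x)=r(y)$ for some $y\in Y$. No other point has the same address as $y$, because $\bigcap_nB^n(y)=\{y\}$. Hence $t(x)=y=\rho(s(x))$, and $t$ is Borel. Finally, by \eqref{eq:law} and \eqref{eq:left},
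\[
t\sharp\mu=\rho\sharp(s\sharp\mu)=\rho\sharp(r\sharp\nu)=\nu.\qedhere
\]
\end{proof}

The existence theorem is now immediate.

\begin{theorem}[{\cite[Theorem 3]{NIO}}]\label{thm:main}
Let $\mu=f\,dx$ and $\nu=g\,dx$ be compactly supported probability measures with $\mu(\partial\supp(\mu))=\nu(\partial\supp(\nu))=0$. Let $c,C>0$ satisfy
\[
c\le f\le C\ \text{ Lebesgue-a.e.\ on }\supp(\mu),\qquad c\le g\le C\ \text{ Lebesgue-a.e.\ on }\supp(\nu),
\]
and let the directions, taken from an arbitrary basis, satisfy \eqref{eq:D}. Write $U=\inte(\supp(\mu))$ and $V=\inte(\supp(\nu))$. Then:
\begin{enumerate}
\item any two distinct points of $U$ are separated by a cut, and so are any two distinct points of $V$;
\item there is a Borel set $F_0$ with $\mu(F_0)=0$ such that each $x\in U\setminus F_0$ has exactly one $y\in V$ with $s(x)=r(y)$;
\item the resulting map $t=r^{-1}\circ s:U\setminus F_0\to V$ is Borel, and $t\sharp\mu=\nu$.
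\end{enumerate}
\end{theorem}

\begin{proof}
Lemma \ref{lma:shrink}, applied to $\mu$ and to $\nu$, gives item 1. Since $\mu(U)=\nu(V)=1$, Theorem \ref{thm:code} with $Y=V$ gives items 2 and 3, with $F_0=\R^d\setminus X$.
\end{proof}

The no-collision property and the regularity result \cite[Theorem 4]{NIO} follow from the fact that $t$ respects cells.

\begin{theorem}\label{thm:cty}
The map $t:X\to Y$ of Theorem \ref{thm:code}, and hence that of Theorem \ref{thm:main}, is half-space-preserving. It is continuous at every point of its domain outside the cutting hyperplanes of $\mu$, whose union is null for both $\mu$ and the Lebesgue measure.
\end{theorem}

\begin{proof}
Since $r\circ t=s$, we have $t(X\cap A_w)\subset B_w$ for every $w$. Let $x\ne x'$ lie in $X$. If $s(x)=s(x')$, then $t(x)=t(x')$, and we take $v=x'-x$. Otherwise, up to exchanging the points, $x\in A_{w0}$ and $x'\in A_{w1}$ for some $w$. Then $t(x)\in B_{w0}$ and $t(x')\in B_{w1}$, and we take $v=v_w$.

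If $x\in X$ lies on none of the countably many cutting hyperplanes, then $A^n(x)$ is a neighborhood of $x$. The image of $X\cap A^n(x)$ lies in $B^n(t(x))$, whose diameter tends to zero. So $t$ is continuous at $x$.
\end{proof}

\section{Further properties of the partitions}\label{sec:further}

A density with $c\le f\le C$ $\mu$-a.e.\ may still vanish on a part of $\supp(\mu)$ that has positive volume. We now determine what remains of Theorem \ref{thm:main} in that case. The map survives, and in fact it needs neither densities nor compact supports.

\begin{proposition}[Almost everywhere separation]\label{prp:ae}
Assume only \eqref{eq:H} and \eqref{eq:D}. Then $\diam A^n(x)\to0$ for $\mu$-a.e.\ $x$, and $\diam B^n(y)\to0$ for $\nu$-a.e.\ $y$. Consequently, $r^{-1}\circ s$ defines an a.e.\ continuous no-collision transportation map from $\mu$ to $\nu$. If, in addition, $\mu(\partial\supp(\mu))=\nu(\partial\supp(\nu))=0$, then items 2 and 3 of Theorem \ref{thm:main} hold.
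\end{proposition}

The reason is that a hyperplane parallel to a cut meets at most one of the two halves. This observation comes from the analysis of range searching in $k$-d trees \cite{LW}. For empirical median trees with cyclically chosen directions, the shrinking of a typical cell without density bounds is known from the proof of \cite[Theorem 20.2]{DGL} and from \cite[Theorem 8]{BD}.

Item 1, on the other hand, does not survive.

\begin{proposition}[Failure of everywhere separation]\label{prp:example}
Let $d=2$, and let the directions alternate with the depth between the standard vectors $e_1$ and $e_2$, starting with $e_1$. There is a probability measure $\mu=f\,dx$ with $\supp(\mu)=[0,2]\times[0,1]$ and $f=1$ $\mu$-a.e.\ such that all points of the interior segment $S=(0,1]\times\{1/3\}$ have the same address.
\end{proposition}

\section*{Appendix}

\begin{proof}[Proof of Proposition \ref{prp:ae}]
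By symmetry it suffices to treat $\nu$. Fix a hyperplane $H=\{z\cdot e_i=q\}$. Let $k_n(y)$ be the number of cells among $B^0(y),\dots,B^{n-1}(y)$ that are cut in the direction $e_i$, and put
\[
\varphi_n(y)=\begin{cases}2^{k_n(y)},&B^n(y)\cap H\ne\emptyset,\\ 0,&\text{otherwise.}\end{cases}
\]
Consider a cell $B_w$ of depth $n$, on which $\varphi_n$ is constant. If $v_w\ne e_i$, then $\varphi_{n+1}\le\varphi_n$ on $B_w$. If $v_w=e_i$, then $\varphi_{n+1}$ vanishes on one half of $B_w$ and is at most $2\varphi_n$ on the other. Therefore
\[
\int\varphi_{n+1}\,d\nu\le\int\varphi_n\,d\nu\le\dots\le\int\varphi_0\,d\nu=1.
\]
If all the cells $B^n(y)$ meet $H$, then $\varphi_n(y)\to\infty$ by \eqref{eq:D}. By Fatou's lemma, such points $y$ form a $\nu$-null set.

Discard these null sets for all $i$ and all rational $q$, and call the remaining Borel set $Y$. Let $y\in Y$, and take any rationals $q<y\cdot e_i<q'$. For large $n$ the convex set $B^n(y)$ misses both corresponding hyperplanes, so it lies in $\{q<z\cdot e_i<q'\}$. Since $\{e_i\}_{i=1}^d$ is a basis, $\diam B^n(y)\to0$.

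Theorems \ref{thm:code} and \ref{thm:cty} now give the map. For the last assertion, apply Theorem \ref{thm:code} to $Y\cap\inte(\supp(\nu))$ and take $F_0=\R^d\setminus X$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prp:example}]
For $k\ge0$, let $J_k$ be the dyadic interval $(j2^{-k},(j+1)2^{-k}]$ that contains $1/3$, and put
\[
R_{2k}=(0,1+2^{-k}]\times J_k,\qquad R_{2k+1}=(0,1+2^{-k-1}]\times J_k.
\]
These rectangles decrease from $R_0=(0,2]\times(0,1]$ to $S$. The rectangles $D_n=R_n\setminus R_{n+1}$ partition $R_0\setminus S$. We have $|D_{2k}|=2^{-2k-1}$ and $|D_{2k+1}|\ge2^{-k-1}$, so $|D_n|\ge2^{-n-1}$ for all $n$.

Choose an open dense subset $E_n$ of $\inte(D_n)$ with $|E_n|=2^{-n-1}$. To do so, start with an open dense subset of smaller area, made of small discs around the rational points, and add $\inte(D_n)\cap\{z_1<a\}$, with $a$ given by the intermediate value theorem. Let $f$ be the indicator function of $\bigcup_nE_n$. Then $\mu=f\,dx$ is a probability measure with support $[0,2]\times[0,1]$, we have $f=1$ $\mu$-a.e., and $\mu(R_n)=2^{-n}$.

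The line between $R_{n+1}$ and $D_n$ has normal $e_1$ for even $n$ and $e_2$ for odd $n$, and it halves the mass of $R_n$. No parallel line does so, because nonempty open subsets of $R_0$ have positive mass. By induction, $A^n(x)\cap R_0=R_n$ for all $x\in S$ and all $n$. Thus no cut separates two points of $S$.
\end{proof}

\end{document}
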